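\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\emax}{\eta_{\max}}
\newcommand{\emin}{\eta_{\min}}

\title{A Short Proof of the Convergence Rate of Riemannian Stochastic
Gradient Descent with Increasing Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oowada and Iiduka proved that Riemannian stochastic gradient descent (RSGD)
with an exponentially or polynomially growing batch size reaches an expected
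squared gradient norm of $O(T^{-1})$ within $T$ iterations under a constant,
cosine annealing, or polynomial decay learning rate, and of $O(T^{-1/2})$ under
a diminishing one. We give a short, self-contained proof of this theorem under
the same assumptions and for the whole range of admissible learning rates. The
proof keeps the classical descent inequality, but applies it only to the first
half of the run, where the learning rate has an immediate lower bound. No sum of
learning rates has to be estimated, and all eight pairs of schedules are treated
at once. The same argument gives the three companion theorems on constant batch
sizes and warm-up.
\end{abstract}

\noindent\textbf{Keywords:} Batch Size; Convergence Rate; Learning Rate;
Riemannian Optimization; Riemannian Stochastic Gradient Descent

\section{Introduction}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Study/Theorem & Method & Lower bounds on $\sum_t\eta_t$ & Bounds on the noise term\\
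\midrule
\citet{UI25} & Euclidean SGD & One per LR & One per (BS, LR) pair\\
\citet{OI25} & RSGD & One per LR & One per (BS, LR) pair\\
\citet{OnI26} & Bregman proximal & One per LR & One per (BS, LR) pair\\
Theorem \ref{thm:id} & RSGD & None & One, $\sum_t b_t^{-1}$\\
\bottomrule
\end{tabular}
\caption{Estimates used to prove the rates for two increasing batch sizes (BSs)
$b_t$ and four learning rates (LRs) $\eta_t$. Every proof listed starts from a
summed descent inequality.}
\label{tab:compare}
\end{table}

Riemannian stochastic gradient descent (RSGD) \citep{Bon13} carries the method of
\citet{RM51} over to problems whose variable lies on a manifold \citep{AMS08}.
Its two main parameters are the learning rate (LR) and the batch size (BS).
Letting the BS grow is a long-established way to suppress gradient noise
\citep{BCNW12,FS12}. The main theorem of \citet[Section 3.2]{OI25} quantifies the
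effect for RSGD: for the usual LR schedules, a growing BS removes the constant
$C$ from the bound $O(T^{-1}+C)$ that holds for a fixed BS.

This paper gives a simpler proof of that theorem. The quantity to be bounded is a
minimum over iterations, so we are free to ignore the iterations at which the LR
is small. We ignore the second half of the run. On the first half, cosine
annealing and polynomial decay stay within a fixed factor of their initial value,
and so they need no more work than a constant LR.

\subsection{Previous Results and Our Contributions}

\textbf{Descent inequality:} Inequality \eqref{eq:budget} below is not new. For
Euclidean SGD it is due to \citet[inequality (2.11)]{GL13}. \citet{UI25} used it
with a varying BS, and \citet{OI25} transferred it to manifolds under a
smoothness condition of the kind used by \citet{BAC19}. We include its proof, so
no result is taken from these papers.

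\noindent
\textbf{Batch size:} \citet{SI25} obtained the rate $O(T^{-1})$ on embedded
submanifolds for an increasing BS and a constant LR. \citet{UI25} pointed out
that this rate comes from two conditions: $\sum_t b_t^{-1}<\infty$, and linear
growth of $\sum_{t<T}\eta_t$. We use the first condition just as they do.
\citet{Wu26} proved almost sure and mean-square convergence of RSGD for general
batching schemes when the iterates stay in a compact set; those theorems are
asymptotic and do not give the present one.

\noindent
\textbf{Learning rate:} The shortest earlier argument that we know is that of
\citet{UI25}. It is followed by \citet{OI25} and, for the Bregman proximal
method, by \citet{OnI26}. It divides the descent inequality by
$\sum_{t<T}\eta_t$ and then estimates this sum for each schedule
(Table \ref{tab:compare}). Cosine annealing takes a trigonometric sum or
integral, and polynomial decay takes a comparison of a Riemann sum with an
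integral. This is the step that we remove.

\noindent
\textbf{Using part of the run:} Dropping terms from a nonnegative sum is a
standard device, and related ideas occur in the SGD literature. \citet{Dut23}
located nearly stationary points in a final fraction of the iterates.
\citet{WJ21} analyzed step sizes through upper and lower envelopes.
\citet[Appendix C.4]{VAF26} split a step-size sum into two halves. We claim only
the use of this device to shorten the present proof.

\noindent
\textbf{Contributions:}
\begin{itemize}
\item We prove the main theorem of \citet{OI25} as Theorem \ref{thm:id}. The
whole proof is in Appendices \ref{app:lemma} and \ref{app:main}. The saving lies
in what follows the descent inequality: the calculations for the individual
schedules are replaced by the facts that $t+1\le T$, $\cos(\pi t/T)\ge0$, and
$1-t/T\ge1/2$ for integers $0\le t\le T/2$.
\item Their other three convergence theorems (Theorems \ref{thm:cd},
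\ref{thm:iw}, and \ref{thm:cw}) follow from the same lemma in a few lines. The
warm-up may have any shape.
\end{itemize}
Their separate claim of $O(\epsilon^{-2})$ oracle complexity is not among the
results proved here. Section \ref{sec:sfo} explains why.

\section{Preliminaries}

Throughout, $\M$ is a Riemannian manifold whose tangent space $T_x\M$ carries the
inner product $\langle\cdot,\cdot\rangle_x$ and the norm $\|\cdot\|_x$. The
objective is $f=\frac1N\sum_{j=1}^N f_j$, where the $f_j\colon\M\to\mathbb{R}$
are smooth and $f^\star:=\inf f>-\infty$. The setting and both assumptions are
those of \citet{OI25}.

\begin{definition}[Retraction]
A retraction assigns to each $x\in\M$ a map $R_x\colon T_x\M\to\M$ that sends $0$
to $x$ and whose differential at $0$ is the identity.
\end{definition}

\begin{assumption}[Retraction Smoothness]\label{asm:smooth}
For some $L_r>0$, all $x\in\M$, and all $v\in T_x\M$,
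\[
f(R_x(v))\le f(x)+\langle\grad f(x),v\rangle_x+\frac{L_r}{2}\|v\|_x^2 .
\]
\end{assumption}

\begin{assumption}[Bounded Variance Estimator]\label{asm:var}
An index $\xi$ drawn from the sampling distribution $\Pi$ on $\{1,\dots,N\}$
satisfies, for all $x\in\M$,
\[
\E[\grad f_\xi(x)]=\grad f(x),\qquad
\E\big[\|\grad f_\xi(x)-\grad f(x)\|_x^2\big]\le\sigma^2 .
\]
\end{assumption}

Fix a starting point $x_0$, deterministic LRs $\eta_t\ge0$, and deterministic
integer BSs $b_t\ge1$. RSGD draws independent indices $\xi_{i,t}\sim\Pi$ and sets
\[
x_{t+1}=R_{x_t}\Big(-\frac{\eta_t}{b_t}\sum_{i=1}^{b_t}\grad f_{\xi_{i,t}}(x_t)\Big).
\]
Each $x_t$ takes finitely many values, so every expectation below is a finite
sum. For $T\ge1$, the convergence criterion is
\[
\|G_T\|^2:=\min_{0\le t<T}u_t,\qquad\text{where}\quad
u_t:=\E\big[\|\grad f(x_t)\|_{x_t}^2\big].
\]

\section{Convergence Analysis}

In this section, Assumptions \ref{asm:smooth} and \ref{asm:var} are in force,
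$0<\emax<2/L_r$, and $0\le\eta_t\le\emax$ for all $t$. We write
\[
r_t:=\frac{\eta_t}{\emax},\qquad
W_T:=\sum_{t=0}^{T-1}\frac{r_t^2}{b_t},\qquad
A:=\frac{2(f(x_0)-f^\star)}{(2-L_r\emax)\emax},\qquad
B:=\frac{L_r\emax}{2-L_r\emax}.
\]
The constants $A$ and $B$ are independent of $T$ and of the BS. All four theorems
come from the next lemma. The proofs are in Appendix \ref{app:proofs}.

\begin{lemma}[Bound on a Set of Iterations]\label{lem:set}
If $I\subset\{0,\dots,T-1\}$ is nonempty and $r_t\ge\kappa>0$ for all $t\in I$,
then
\[
\boxed{\;\min_{t\in I}u_t\le\frac{A+B\sigma^2W_T}{\kappa\,|I|}.\;}
\]
\end{lemma}

\subsection{Case (i): Constant BS; Constant or Decaying LR}

Let $0\le\emin\le\emax$ and $p>0$. The four LRs are listed below, each with the
value of $\kappa$ that will be used for it in all the theorems.
\begin{align}
&\text{Constant:} &&\eta_t=\emax, &&\kappa=1,\label{lr:const}\\
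&\text{Diminishing:} &&\eta_t=\frac{\emax}{\sqrt{t+1}}, &&\kappa=T^{-1/2},\label{lr:dim}\\
&\text{Cosine annealing:} &&\eta_t=\emin+(\emax-\emin)\frac{1+\cos(\pi t/T)}{2},
 &&\kappa=1/2,\label{lr:cos}\\
&\text{Polynomial decay:} &&\eta_t=\emin+(\emax-\emin)(1-t/T)^p,
 &&\kappa=2^{-p}.\label{lr:poly}
\end{align}

\begin{theorem}\label{thm:cd}
Let $b_t=b$ for all $t$. For every $T\ge1$,
\begin{align*}
&\text{LR \eqref{lr:dim}:}
&&\|G_T\|^2\le\frac{2\big(A+B\sigma^2b^{-1}(1+\log T)\big)}{\sqrt T}
=O\Big(\frac{\log T}{\sqrt T}\Big),\\
&\text{LRs \eqref{lr:const}, \eqref{lr:cos}, \eqref{lr:poly}:}
&&\|G_T\|^2\le\frac{2A}{\kappa T}+\frac{2B\sigma^2}{\kappa b}
=O\Big(\frac1T+\frac1b\Big).
\end{align*}
\end{theorem}

\subsection{Case (ii): Increasing BS; Constant or Decaying LR}

Now the BS grows once every $K$ steps, where $K$ is a fixed positive integer. For
$a,\beta>0$ and $\gamma,c>1$, the two schedules are
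\begin{align}
&\text{Exponential growth:} &&b_t=\beta\gamma^{\lfloor t/K\rfloor},\label{bs:exp}\\
&\text{Polynomial growth:} &&b_t=\big(a\lfloor t/K\rfloor+\beta\big)^c.\label{bs:poly}
\end{align}
Values that are not integers are rounded up. The parameter $\beta$ is called
$b_0$ by \citet{OI25}.

\begin{theorem}[Main Theorem]\label{thm:id}
Suppose that $S:=\sum_{t=0}^\infty b_t^{-1}<\infty$. For every $T\ge1$,
\begin{align*}
&\text{LR \eqref{lr:dim}:}
&&\|G_T\|^2\le\frac{2(A+B\sigma^2S)}{\sqrt T}=O\Big(\frac1{\sqrt T}\Big),\\
&\text{LRs \eqref{lr:const}, \eqref{lr:cos}, \eqref{lr:poly}:}
&&\|G_T\|^2\le\frac{2(A+B\sigma^2S)}{\kappa T}=O\Big(\frac1T\Big).
\end{align*}
The hypothesis holds for the BSs \eqref{bs:exp} and \eqref{bs:poly}. They satisfy
$S\le H/\beta$ with, respectively,
\[
H=\frac{K\gamma}{\gamma-1}\qquad\text{and}\qquad
H=K\beta\sum_{m=0}^\infty(am+\beta)^{-c}<\infty .
\]
\end{theorem}

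These are the bounds $(Q_1+Q_2\sigma^2\beta^{-1})/\sqrt T$ and
$(\tilde Q_1+\tilde Q_2\sigma^2\beta^{-1})/T$ stated by
\citet[Section 3.2]{OI25}, with the $T$-independent constants $Q_1=2A$,
$Q_2=2BH$, and $\tilde Q_i=Q_i/\kappa$. For \eqref{bs:poly}, the constants $Q_2$
and $\tilde Q_2$ depend on $\beta$, as they do in the original proof.

\begin{remark}
The original statement leaves the constants unspecified, but its proof gives a
smaller prefactor than our $2/\kappa$. That prefactor can be recovered if it is
wanted, at the price of an integral. Inequality \eqref{eq:budget} gives
$\|G_T\|^2\sum_{t<T}r_t\le A+B\sigma^2S$. For \eqref{lr:dim}, the sum is at least
$\sqrt T$. For the other LRs, $r_t=\varphi(t/T)$ with $\varphi$ nonincreasing, so
the sum is at least $T\int_0^1\varphi$. With $\rho=\emin/\emax$, this integral
equals $1$, $(1+\rho)/2$, and $(1+p\rho)/(p+1)$ for \eqref{lr:const},
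\eqref{lr:cos}, and \eqref{lr:poly}, respectively. None of the theorems uses this
remark.
\end{remark}

\subsection{Case (iii): Increasing BS; Warm-up Decaying LR}

Fix a warm-up length $T_w\ge1$ and let $T>T_w$. For $t<T_w$, the LR may take any
values in $[0,\emax]$. This covers the exponential and polynomial warm-ups of
\citet{OI25}, and their condition linking the growth of the LR to that of the BS
is not needed. For $t\ge T_w$, the decay part is one of
\eqref{lr:const}--\eqref{lr:poly}, with $(t-T_w)/(T-T_w)$ in place of $t/T$. Put
\[
\|G_{T_w,T}\|^2:=\min_{T_w\le t<T}u_t\ \ge\ \|G_T\|^2 .
\]

\begin{theorem}\label{thm:iw}
If $S=\sum_{t=0}^\infty b_t^{-1}<\infty$, as for \eqref{bs:exp} and
\eqref{bs:poly}, then
\begin{align*}
&\text{Decay part \eqref{lr:dim}:}
&&\|G_{T_w,T}\|^2\le\frac{2(A+B\sigma^2S)}{\sqrt{T+1}-\sqrt{T_w+1}},\\
&\text{Decay parts \eqref{lr:const}, \eqref{lr:cos}, \eqref{lr:poly}:}
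&&\|G_{T_w,T}\|^2\le\frac{2(A+B\sigma^2S)}{\kappa(T-T_w)}.
\end{align*}
\end{theorem}

\subsection{Case (iv): Constant BS; Warm-up Decaying LR}

The LR is as in Case (iii).

\begin{theorem}\label{thm:cw}
If $b_t=b$ for all $t$, then
\begin{align*}
&\text{Decay part \eqref{lr:dim}:}
&&\|G_{T_w,T}\|^2\le
\frac{2\big(A+B\sigma^2b^{-1}(T_w+\log(T/T_w))\big)}{\sqrt{T+1}-\sqrt{T_w+1}},\\
&\text{Decay parts \eqref{lr:const}, \eqref{lr:cos}, \eqref{lr:poly}:}
&&\|G_{T_w,T}\|^2\le
\frac{2(A+B\sigma^2b^{-1}T_w)}{\kappa(T-T_w)}+\frac{2B\sigma^2}{\kappa b}.
\end{align*}
\end{theorem}

\section{Bounded BS and SFO Complexity}\label{sec:sfo}

The rates above count iterations. The stochastic first-order oracle (SFO)
complexity counts the $\sum_{t<T}b_t$ sampled gradients. For the LRs
\eqref{lr:const}, \eqref{lr:cos}, and \eqref{lr:poly}, Theorem \ref{thm:cd} gives
$\|G_T\|^2\le\epsilon^2$ with $b$ and $T$ both of order $\epsilon^{-2}$. This is
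the familiar SFO complexity $O(\epsilon^{-4})$. The following standard example,
verified in Appendix \ref{app:example}, shows that the BS cannot in general stay
bounded as $\epsilon\to0$.

\begin{proposition}\label{prop:floor}
There are a problem satisfying Assumptions \ref{asm:smooth} and \ref{asm:var}
with $L_r=\sigma=1$ and a starting point such that
$\|G_T\|^2\ge\eta^2/\max_{t<T}b_t$ for every constant LR $\eta\in(0,2)$, every BS
schedule, and every $T\ge1$.
\end{proposition}

This bears on two statements of \citet{OI25}. First, the wording of their main
theorem mentions constant BSs in its conclusion, although its hypothesis and
proof concern only \eqref{bs:exp} and \eqref{bs:poly}. By Proposition
\ref{prop:floor}, it has to be read as a theorem about increasing BSs, as we have
done.

Second, they derive an SFO complexity of $O(\epsilon^{-2})$ for \eqref{bs:exp} by
fixing $\beta$, $\gamma$, and the number $M$ of stages, and letting $K$ depend on
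$\epsilon$. In that regime $b_t\le\lceil\beta\gamma^M\rceil$. In the example, no
choice of $K$ then achieves $\|G_T\|^2\le\epsilon^2$ once
$\epsilon^2<\eta^2/\lceil\beta\gamma^M\rceil$. Hence that bound does not hold as
$\epsilon\to0$ in the regime for which it is derived. The convergence theorems
are not affected.

\section{Conclusion}

The convergence rate of RSGD with an increasing batch size follows from the
classical descent inequality, the summability of the reciprocal batch sizes, and
a pointwise lower bound on the learning rate over half of the run. The shape of
the schedule plays no further role. Constant batch sizes require only a different
bound on the accumulated noise, and warm-up requires only a shift of the half
that is kept.

\begin{thebibliography}{99}

\bibitem[Absil et~al.(2008)]{AMS08}
P.-A. Absil, R. Mahony, and R. Sepulchre.
\emph{Optimization Algorithms on Matrix Manifolds}.
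Princeton University Press, 2008.

\bibitem[Bonnabel(2013)]{Bon13}
S. Bonnabel. Stochastic gradient descent on Riemannian manifolds.
\emph{IEEE Transactions on Automatic Control}, 58(9):2217--2229, 2013.

\bibitem[Boumal et~al.(2019)]{BAC19}
N. Boumal, P.-A. Absil, and C. Cartis.
Global rates of convergence for nonconvex optimization on manifolds.
\emph{IMA Journal of Numerical Analysis}, 39(1):1--33, 2019.

\bibitem[Byrd et~al.(2012)]{BCNW12}
R. H. Byrd, G. M. Chin, J. Nocedal, and Y. Wu.
Sample size selection in optimization methods for machine learning.
\emph{Mathematical Programming}, 134:127--155, 2012.

\bibitem[Dutta et~al.(2023)]{Dut23}
A. Dutta, E. H. Bergou, S. Boucherouite, N. Werge, M. Kandemir, and X. Li.
Demystifying the myths and legends of nonconvex convergence of SGD.
arXiv:2310.12969, 2023.

\bibitem[Friedlander and Schmidt(2012)]{FS12}
M. P. Friedlander and M. Schmidt.
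Hybrid deterministic-stochastic methods for data fitting.
\emph{SIAM Journal on Scientific Computing}, 34(3):A1380--A1405, 2012.

\bibitem[Ghadimi and Lan(2013)]{GL13}
S. Ghadimi and G. Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013. arXiv:1309.5549.

\bibitem[Onodera and Iiduka(2026)]{OnI26}
Y. Onodera and H. Iiduka.
On the convergence behavior of the stochastic Bregman proximal gradient method
under increasing batch sizes and learning rates. arXiv:2612.43171.

\bibitem[Oowada and Iiduka(2025)]{OI25}
K. Oowada and H. Iiduka.
Faster convergence of Riemannian stochastic gradient descent with increasing
batch size. In \emph{Asian Conference on Machine Learning}, 2025.
arXiv:2501.18164.

\bibitem[Robbins and Monro(1951)]{RM51}
H. Robbins and S. Monro. A stochastic approximation method.
\emph{Annals of Mathematical Statistics}, 22(3):400--407, 1951.

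\bibitem[Sakai and Iiduka(2024)]{SI25}
H. Sakai and H. Iiduka.
A general framework of Riemannian adaptive optimization methods with a
convergence analysis. arXiv:2409.00859, 2024.

\bibitem[Umeda and Iiduka(2025)]{UI25}
H. Umeda and H. Iiduka.
Increasing both batch size and learning rate accelerates stochastic gradient
descent. \emph{Transactions on Machine Learning Research}, 2025.
arXiv:2409.08770.

\bibitem[Vaidyan et~al.(2026)]{VAF26}
K. K. T. Vaidyan, A. Alacaoglu, and M. P. Friedlander.
Last-iterate convergence of stochastic gradient methods for unbounded problems.
arXiv:2611.07334, 2026.

\bibitem[Wang and Johansson(2021)]{WJ21}
X. Wang and M. Johansson.
Bandwidth-based step-sizes for non-convex stochastic optimization.
arXiv:2106.02888, 2021.

\bibitem[Wu(2026)]{Wu26}
H. Wu. Convergence of Riemannian stochastic gradient descents: varying batch
sizes and nonstandard batch forming. arXiv:2604.06350, 2026.

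\end{thebibliography}

\appendix

\section{Proofs of the Lemma and Theorems}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:set}}\label{app:lemma}

\begin{proof}
Condition on $x_t=x$. Let $g=\grad f(x)$, and let $v$ be the minibatch gradient
at step $t$. The batch is independent of $x_t$, so by Assumption \ref{asm:var},
$v-g$ is the mean of $b_t$ independent centered vectors in $T_x\M$, each with
second moment at most $\sigma^2$. Thus $v$ has conditional mean $g$ and
conditional second moment at most $\|g\|_x^2+\sigma^2/b_t$. Apply Assumption
\ref{asm:smooth} to $-\eta_tv$ and average, first over the batch and then over
$x_t$:
\[
\eta_t\Big(1-\frac{L_r\eta_t}{2}\Big)u_t
\le\E[f(x_t)]-\E[f(x_{t+1})]+\frac{L_r\sigma^2\eta_t^2}{2b_t}.
\]
The left side is at least $\emax(1-L_r\emax/2)\,r_tu_t$. Sum over $t<T$, use
$f(x_T)\ge f^\star$, and divide by $\emax(1-L_r\emax/2)>0$ to get
\begin{equation}\label{eq:budget}
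\sum_{t=0}^{T-1}r_tu_t\le A+B\sigma^2W_T .
\end{equation}
Every term on the left is nonnegative, and each of the $|I|$ terms with $t\in I$
is at least $\kappa\min_{s\in I}u_s$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:cd} and \ref{thm:id}}\label{app:main}

\begin{proof}
Let $I$ be the set of integers in $[0,T/2]$, so that $|I|>T/2$. For $t\in I$,
\[
t+1\le T,\qquad \cos(\pi t/T)\ge0,\qquad 1-t/T\ge1/2 .
\]
Since $\emin+(\emax-\emin)w\ge\emax w$ for $w\in[0,1]$, each of the LRs
\eqref{lr:const}--\eqref{lr:poly} satisfies $r_t\ge\kappa$ on $I$. Lemma
\ref{lem:set} therefore gives
\begin{equation}\label{eq:half}
\|G_T\|^2\le\frac{2(A+B\sigma^2W_T)}{\kappa T}.
\end{equation}

\noindent\textbf{[Theorem \ref{thm:cd}]}
In \eqref{eq:half}, use $W_T=b^{-1}\sum_{k=1}^Tk^{-1}\le(1+\log T)/b$ for
\eqref{lr:dim}, and $W_T\le T/b$ otherwise.

\noindent\textbf{[Theorem \ref{thm:id}]}
In \eqref{eq:half}, use $W_T\le S$, which holds because $r_t\le1$. Each value
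$m=\lfloor t/K\rfloor$ occurs $K$ times. Hence
$S\le K\beta^{-1}\sum_{m\ge0}\gamma^{-m}$ for \eqref{bs:exp}, and
$S\le K\sum_{m\ge0}(am+\beta)^{-c}$ for \eqref{bs:poly}. The series converge
because $\gamma,c>1$, and in each case the bound equals $H/\beta$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:iw} and \ref{thm:cw}}

\begin{proof}
Put $n=T-T_w$, and let $I$ be the set of integers in $[T_w,T_w+n/2]$. Then
$|I|>n/2$. On $I$ we have $t+1\le T$ and $0\le(t-T_w)/n\le1/2$, so $r_t\ge\kappa$
as before. Lemma \ref{lem:set} gives
\[
\|G_{T_w,T}\|^2\le\frac{2(A+B\sigma^2W_T)}{\kappa n}.
\]
For the decay part \eqref{lr:dim}, the denominator satisfies
\[
\kappa n=\frac{T-T_w}{\sqrt T}\ge\frac{T-T_w}{\sqrt{T+1}+\sqrt{T_w+1}}
=\sqrt{T+1}-\sqrt{T_w+1}.
\]

\noindent\textbf{[Theorem \ref{thm:iw}]} Use $W_T\le S$.

\noindent\textbf{[Theorem \ref{thm:cw}]} Use
$bW_T\le T_w+\sum_{k=T_w+1}^{T}k^{-1}\le T_w+\log(T/T_w)$ for \eqref{lr:dim}, and
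$bW_T\le T_w+n$ otherwise.
\end{proof}

\section{Proof of Proposition \ref{prop:floor}}\label{app:example}

\begin{proof}
Take $\M=\mathbb{R}$, $R_x(v)=x+v$, $f_1(x)=(x-1)^2/2$, $f_2(x)=(x+1)^2/2$, the
uniform distribution $\Pi$ on $\{1,2\}$, and $x_0=2$. Then $f(x)=(x^2+1)/2$ and
$\grad f(x)=x$, and both assumptions hold with $L_r=\sigma=1$. The iteration is
$x_{t+1}=(1-\eta)x_t+\eta z_t$, where $z_t$ is the mean of $b_t$ independent
uniform signs and is independent of $x_t$. Hence
\[
u_{t+1}=(1-\eta)^2u_t+\frac{\eta^2}{b_t}\ge\frac{\eta^2}{b_t}.
\]
Together with $u_0=4>\eta^2$, this proves the claim.
\end{proof}

\end{document}
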